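\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]

\title{Minimax Estimation of the Family-wise Null Distribution\\ for Gaussian Images with a Spherical Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint testing procedures in neuroimaging estimate the null distribution of an image of $V$ test statistics from $n\ll V$ subjects. Vandekar et al.\ (2017) found that this can work although the estimated covariance matrix is rank deficient, and remarked that it appears impossible. We determine when it is possible in the linear model with independent, identically distributed normal error images of arbitrary unknown covariance. For F-tests with fixed numerator degrees of freedom and at least $n/2$ residual degrees of freedom, the minimax error for estimating the tail probabilities of the maximum statistic is of order $\min\{1,(\log V/n)^{1/2}\}$. Uniformly consistent estimation is therefore possible exactly when $\log V=o(n)$. The rate is attained by a spherical version of the parametric bootstrap, which has essentially the same cost and can be reused across contrasts. In the same setting, its family-wise error rate exceeds the nominal level by at most $O(n^{-2/3})$, uniformly in $V$ and the covariance, for both voxel-wise and cluster-wise inference. When the correlations are nonnegative and one residual degree of freedom is set aside, it also estimates the null distribution of one-sided cluster extent, at a fixed cluster-forming threshold, at rate $n^{-1/2}$ for every $V$.

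\medskip\noindent\emph{Keywords:} FWE control; Minimax estimation; Neuroimaging; Rotation tests
\end{abstract}

\section{Introduction}

A group analysis of magnetic resonance images fits a linear model at every voxel and produces an image of t- or F-statistics. The statistics are strongly dependent, so a good threshold for controlling the family-wise error rate (FWER) must reflect their joint distribution. Parametric models of the spatial dependence can be badly wrong \cite{eklund}. Joint testing procedures avoid such models by estimating the null distribution from the images themselves \cite{wy}.

Vandekar et al.\ \cite{vandekar} introduced a fast method of this kind, the parametric bootstrap joint (PBJ) procedure. It simulates statistics from the sample correlation matrix of the residuals, and one simulation serves all contrasts with the same degrees of freedom. In their experiments it often worked well with far more locations than subjects, although it was anticonservative in the smaller voxel-wise samples. Their paper closes with a puzzle. The sample covariance has rank at most $n$, so every simulated image lies in a small subspace of $\R^V$. It seemed to them that no estimate should be able to reproduce the true joint null distribution.

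High-dimensional bootstrap theory gives a partial answer, in the form of sufficient conditions for particular estimators (Section \ref{sec:existing}). Here we find the limit that applies to all estimators under normal errors, and a procedure that attains it. The procedure replaces the Gaussian multipliers of the PBJ by orthonormal ones. For fixed numerator degrees of freedom and at least $n/2$ residual degrees of freedom, we prove the following.

First, the minimax error for the null distribution of the maximum F-statistic, over all covariance matrices, is of order $\min\{1,(\log V/n)^{1/2}\}$. The upper bound rests on a dimension-free inequality for the effect of the $V$ variance estimates on the FWER. Second, error control survives beyond the point where estimation becomes impossible: the FWER of the procedure is at most $\alpha+O(n^{-2/3})$ for every $V$ and every covariance. Third, under nonnegative correlation and at the cost of one degree of freedom, the null distribution of one-sided cluster extent can be estimated with an error bound that does not involve $V$.

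Section \ref{sec:overview} gives the model and reviews earlier work. Section \ref{sec:sbj} presents the procedure and the theorems, and Section \ref{sec:discussion} discusses their scope. All proofs are in the Supplement.

\section{Overview of Joint Testing Procedures}\label{sec:overview}

For locations $v=1,\ldots,V$, let the outcomes $Y_v\in\R^n$ satisfy
\begin{equation}\label{eq:model}
Y_v=X_0\gamma_v+X_1\beta_v+\epsilon_v .
\end{equation}
The design $X=[X_0,X_1]$ is fixed with full column rank $m$, and $X_1$ has $k$ columns. Put $\nu=n-m$. Throughout we assume that $\nu\ge 2k$ and that the rows of $\epsilon=[\epsilon_1,\ldots,\epsilon_V]$ are independent $\mathcal N(0,\Psi)$. The matrix $\Psi$ is unknown, has positive diagonal, and may be singular. Its correlation matrix is $\Sigma$.

Let the columns of $A_1$ ($n\times k$) be an orthonormal basis for the part of the column space of $X$ orthogonal to $X_0$. Let those of $A_2$ ($n\times\nu$) be an orthonormal basis for the residual space. Then $Z=A_1^T\epsilon$ and $W=A_2^TY=A_2^T\epsilon$ together have $k+\nu$ independent $\mathcal N(0,\Psi)$ rows. Writing $|\cdot|$ for the Euclidean norm, the F-statistic for $H_v:\beta_v=0$ and its null version are
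\[
F_v=\frac{\nu}{k}\frac{|A_1^TY_v|^2}{|W_v|^2},\qquad
F^0_v=\frac{\nu}{k}\frac{|Z_v|^2}{|W_v|^2}.
\]
They agree wherever $H_v$ is true.

\subsection{The null distribution and adjusted p-values}

\begin{definition}
The \emph{family-wise null distribution} is given by $Q(x)=\P(\max_v F_v^0>x)$. An \emph{oracle threshold} at level $\alpha$ is a solution $x_\alpha$ of $Q(x_\alpha)=\alpha$.
\end{definition}

An analyst who knew $\Sigma$ could compute $x_\alpha$ and would report $Q(F_v)$ as the adjusted p-value. A joint procedure instead draws images $F^{*1},\ldots,F^{*B}$ from an estimated null distribution. For a summary $g$ of the image it computes
\begin{equation}\label{eq:pvalue}
p_g=\frac{1+\#\{b\le B: g(F^{*b})\ge g(F)\}}{B+1}.
\end{equation}
The single-step procedure compares each $F_v$ in this way with the simulated maxima over all locations. The step-down procedure visits the locations in decreasing order of $F_v$, uses the maxima over the locations not yet rejected, and stops at the first acceptance \cite{wy}. Cluster-wise inference compares the size of each connected set of locations above a fixed positive threshold with the simulated largest sizes.

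\subsection{Existing estimates of the null distribution}\label{sec:existing}

Let $E_v=W_v/|W_v|$, so that $\hat\Sigma_{vw}=E_v^TE_w$. The PBJ transforms each $F_v$ to have a $\chi^2_k$ null distribution. It simulates the transformed image as $(|S^TE_v|^2)_{v\le V}$, where $S$ is a $\nu\times k$ standard normal matrix.

This is a Gaussian multiplier bootstrap. For maxima of sample means with arbitrary covariance, that bootstrap is consistent when $\log^5(Vn)=o(n)$ \cite{cckk}. Better rates hold when the eigenvalues of $\Sigma$ are bounded away from zero \cite{cck}. Recent preprints treat studentized maxima \cite{cramer,edgeworth}. The closest in aim is \cite{satter}, which proposes a joint degrees-of-freedom correction. There, both the corrected and the ordinary approximation are justified when $(1+\E M)^4/n\to0$, where $M$ is the Gaussian supremum; in the worst case this means $\log V=o(n^{1/2})$. Much of this literature allows nonnormal errors, which we do not.

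The PBJ itself cannot go beyond $\log V$ of order $\nu^{1/2}$. For $k=1$ its simulated maximum is $|S|^2$ times an independent variable. It therefore gives probability $O(\delta\nu^{1/2})$ to every interval $[x,(1+\delta)x]$. When $\Sigma=I$, however, the transformed maximum concentrates on such an interval with $\delta$ of order $1/\log V$.

Two other lines of work are relevant. Arlot et al.\ \cite{arlot} give resampling thresholds for Gaussian vectors of any dimension, without studentizing. Rotation tests \cite{langsrud,solari} rotate the residuals of the reduced model and are exact under \eqref{eq:model}. Their reference distribution is conditional on the data, depends on the true effects, and must be simulated again for each contrast. Exactness also does not imply that the threshold is close to $x_\alpha$. For permutation tests such an oracle property was proved under block or sparse dependence in \cite{mmb}.

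We know of no earlier consistency result for $Q$ that covers all $\Sigma$ throughout the range $\log V=o(n)$, and of no matching lower bound.

\section{Spherical Bootstrap}\label{sec:sbj}

The spherical bootstrap joint (SBJ) procedure combines two familiar ideas: random rotation \cite{langsrud} and resampling the residuals of the full model \cite{terbraak}.

\begin{procedure}[Spherical bootstrap null estimation]\label{proc:sbj}
Compute the standardized residuals $E_1,\ldots,E_V\in\R^\nu$ once. For each bootstrap sample:
\begin{enumerate}
\item Draw a $\nu\times k$ standard normal matrix, and orthonormalize its columns to obtain $U$.
\item For $v=1,\ldots,V$, set
\[
F^*_v=\frac{\nu}{k}\,\frac{|U^TE_v|^2}{1-|U^TE_v|^2}.
\]
\end{enumerate}
\end{procedure}

The simulated images are compared directly with the untransformed F-statistics. Relative to the PBJ, each sample needs $O(\nu k^2+V)$ additional operations. The distribution of $F^*$ depends on the data only through $\hat\Sigma$. It is thus unaffected by true effects, and it serves every contrast on $k$ degrees of freedom.

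\subsection{Finite sample control of the FWER}

\begin{theorem}[Error control in every dimension]\label{thm:fwer}
Assume model \eqref{eq:model} with normal errors, and put
\[
\Delta=\frac65\Big(\frac{k}{\nu-k+1}\Big)^{2/3}.
\]
Let $g$ be a coordinatewise nondecreasing Borel function that depends only on locations where $H_v$ is true. Then Procedure \ref{proc:sbj} gives
\[
\P(p_g\le\alpha)\le\alpha+\Delta
\]
for all $V$, $\Psi$, $B$ and $\alpha\in(0,1)$. Consequently, under any configuration of effects, the single-step and step-down SBJ procedures have FWER at most $\alpha+\Delta$. The same bound holds for the probability that cluster-wise inference rejects a cluster consisting only of null locations.
\end{theorem}

For example, $\Delta=0.012$ when $k=1$ and $\nu=1000$. Whenever $\Delta<\alpha$, running the procedure at level $\alpha-\Delta$ controls the FWER at $\alpha$.

\subsection{The null distribution of the maximum}

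Theorem \ref{thm:fwer} leaves open whether the procedure is conservative. Our main result concerns the accuracy of
\[
\hat Q(x)=\P\big(\max_vF_v^*>x\mid Y\big).
\]
Replacing $\hat Q$ by its Monte Carlo estimate adds at most $1/(4B)$ to the mean squared error.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume model \eqref{eq:model} with normal errors. There is an absolute constant $C$ such that, for all $V$, $\Psi$ and $x>0$,
\[
\E\{\hat Q(x)-Q(x)\}^2\le \frac{Ck}{\nu}\,\min\{k(1+x),\ k+\log V\}.
\]
\end{theorem}

The first term in the minimum does not involve $V$. For fixed $k$, the estimate is accurate at every threshold that is small compared with $\nu$, however finely the image is sampled.

The theorem also gives an oracle property. Let $\hat x_\alpha=\inf\{x:\hat Q(x)\le\alpha\}$ and $0<\delta<\min(\alpha,1-\alpha)$. Chebyshev's inequality at the two points $x_{\alpha\pm\delta}$ yields
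\[
\P\big(x_{\alpha+\delta}\le\hat x_\alpha\le x_{\alpha-\delta}\big)\ge1-\frac{2Ck(k+\log V)}{\nu\delta^2}.
\]
On this event, whatever the true effects, the set $\{v:F_v>\hat x_\alpha\}$ lies between the sets rejected by the oracle at levels $\alpha-\delta$ and $\alpha+\delta$.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $k$ there are $c_k>0$ and $n_k$ with the following property. If $n\ge n_k$, $\nu\ge n/2$ and $V\ge2$, then every estimator $\tilde Q$ based on $Y$ satisfies
\[
\sup_\Psi\,\sup_{x>0}\ \E|\tilde Q(x)-Q(x)|\ \ge\ c_k\min\Big\{1,\Big(\frac{\log V}{n}\Big)^{1/2}\Big\}.
\]
This holds even if all regression coefficients are known to be zero.
\end{theorem}

For fixed $k$ and $\nu\ge n/2$, Theorems \ref{thm:upper} and \ref{thm:lower} identify the minimax rate and show that the SBJ attains it. Because $Q$ is continuous and both $Q$ and $\hat Q$ are monotone, the pointwise bound also gives $\sup_x|\hat Q(x)-Q(x)|\to0$ in probability when $\log V=o(n)$. Hence the family-wise null distribution can be estimated consistently, uniformly in $\Psi$, if and only if $\log V=o(n)$.

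\subsection{The null distribution of spatial statistics}

Now let $k=1$ and keep the signs of the statistics. The signed version of Procedure \ref{proc:sbj} is
\[
t_v^*=(\nu-1)^{1/2}\,\frac{U^TE_v}{\{1-(U^TE_v)^2\}^{1/2}}.
\]
Unconditionally, $t^*$ is distributed as a null t-image $t^0$ on $\nu-1$ degrees of freedom. This is the null distribution of the observed t-image when one row of $W$ is left out of the variance estimates, and it is the target in this subsection.

\begin{definition}
An open set $O\subset\R^V$ is an \emph{increasing event of height $b$} if it is closed under increasing any coordinate, and membership depends only on the coordinates truncated to $[-b,b]$.
\end{definition}

The event that some cluster above the threshold $t>0$ exceeds a given size is an increasing event of every height $b>t$. This is true for any neighborhood structure.

\begin{theorem}[A bound free of $V$]\label{thm:cluster}
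Assume model \eqref{eq:model} with normal errors, $\nu\ge4$, and $\Sigma_{vw}\ge0$ for all $v,w$. Let $O$ be an increasing event of height $b$, and put $q=\P(t^0\in O)$ and $\hat q=\P(t^*\in O\mid Y)$. Then $\E\hat q=q$ and, for every $V$,
\[
\var(\hat q)\le\frac{(1+b)^2}{\nu-1}\,q(1-q).
\]
For cluster extent at threshold $t>0$, the bound holds with $b=t$.
\end{theorem}

A single sample is therefore worth at least $(\nu-1)/(1+t)^2$ independent null replications of the entire study. The last theorem shows that, for this class of events, the rate cannot be improved and the sign condition cannot be dropped.

\begin{theorem}\label{thm:sharp}
Fix $t>0$, let $n$ be sufficiently large, and let $\nu\ge n/2$.
\begin{enumerate}
\item Let $V\ge2$ and $q=\P(t_1^0>t,\ t_2^0>t)$. Every estimator $\tilde q$ has $\sup_\Psi\E|\tilde q-q|\ge c_tn^{-1/2}$, where the supremum is over $\Psi$ with nonnegative entries and $c_t>0$ depends only on $t$.
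\item There are a $V$ and an increasing event, depending only on the set $\{v:t_v^0>t\}$, whose probability $q$ satisfies $\sup_\Psi\E|\tilde q-q|\ge1/24$ for every estimator $\tilde q$. Here the supremum is over all $\Psi$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

Under normal errors, these results resolve the puzzle raised in \cite{vandekar}. Rank deficiency is not itself an obstacle. If the variances were known, each row of $W$ would be an exact draw of a null Gaussian image. The probability of any fixed event could then be estimated at rate $\nu^{-1/2}$, even though the draws span a small subspace.

The difficulty comes from studentization, because a single null F-image uses the whole sample. Each variance estimate has relative error of order $\nu^{-1/2}$, while the maximum F-statistic can concentrate on a relative scale of $1/\log V$. This suggests a barrier at $\log V\approx\nu^{1/2}$. Lemma \ref{lem:key} shows that the errors in the variances cannot act together so strongly. Their combined effect on the FWER at threshold $x$ has standard deviation $O\{k(x/\nu)^{1/2}\}$ for every covariance. The true barrier is at $\log V\approx n$, and it already appears when one global factor is added to white noise.

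Several limitations remain. All results assume normal errors with the same covariance for every subject. We have not shown that the dependence on $k$ in Theorem \ref{thm:upper}, or the exponent $2/3$ in Theorem \ref{thm:fwer}, is optimal. Theorem \ref{thm:cluster} covers one-sided t-images with nonnegative correlations, so for clusters of F-statistics or general correlations we have proved error control only. The constants are worst-case bounds, and we report no simulations.

\pagebreak
\begin{center}\textbf{\large Supplementary material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Supplementary proofs}

The statistics are unchanged when a column is rescaled, so we take unit variances unless stated otherwise. Write $\Sigma_{vw}=a_v^Ta_w$ for unit vectors $a_v\in\R^V$. A matrix with independent $\mathcal N(0,\Sigma)$ rows then has columns $\Xi a_v$, where $\Xi$ is a standard normal matrix. The letter $C$ denotes absolute constants, and $\varphi$ and $\Phi$ are the standard normal density and distribution function.

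We use three published facts.
\begin{itemize}
\item[(G1)] If $f$ is $\ell$-Lipschitz, then $f(\Xi)$ exceeds its mean by more than $s$ with probability at most $e^{-s^2/(2\ell^2)}$. The same holds for its median \cite{blm}.
\item[(G2)] Let $f(\Xi)$ and its weak gradient be square integrable. Put $\Xi^s=s\Xi+(1-s^2)^{1/2}\Xi'$, with $\Xi'$ an independent copy. Then \cite{hp}
\[
\var f(\Xi)=\int_0^1\E\langle\nabla f(\Xi),\nabla f(\Xi^s)\rangle\,ds\le\E|\nabla f(\Xi)|^2 .
\]
\item[(G3)] If $\Xi$ has $r$ rows and $\xi$ is a standard normal vector, then $\E\min_v|\Xi a_v|\ge\E\chi_r-\E\max_v\xi^Ta_v$ \cite{gordon}. Also $\E\chi_r\ge(r-1)^{1/2}$, by (G2).
\end{itemize}

\subsection{Control of the FWER}

The first lemma is a spectral gap bound for a Radon transform. The case $k=1$ is classical; see \cite{kr} for stronger mixing estimates in that case.

\begin{lemma}\label{lem:mix}
Let $(L_0,L_1)$ be a uniformly distributed pair of orthogonal $k$-dimensional subspaces of $\R^{\nu+k}$, and let $\lambda=k/(\nu-k+1)$. For bounded measurable $f$,
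\[
\var\E\{f(L_1)\mid L_0\}\le\lambda^2\var f(L_1).
\]
\end{lemma}

\begin{proof}
Let $D>2k$, let $L$ be a uniform $k$-dimensional subspace of $\R^D$, and let $e,e'$ be conditionally independent uniform unit vectors in $L^\perp$. Define $\mathcal Th=\E\{h(e)\mid L\}$, so that $\mathcal T^*\mathcal Th=\E\{h(e')\mid e\}$. By the Funk--Hecke formula, $\mathcal T^*\mathcal T$ multiplies spherical harmonics of degree $l$ by $\E P_l(e^Te')$. Here $P_l$ is the Gegenbauer polynomial for $\R^D$ with $P_l(1)=1$.

The multiplier is zero for odd $l$. For even degrees, with $(a)_j$ the rising factorial,
\[
P_{2j}(y)=(-1)^j\frac{(\frac12)_j}{(\frac{D-1}2)_j}\,{}_2F_1\big(-j,\ j+\tfrac D2-1;\ \tfrac12;\ y^2\big),
\qquad \E(e^Te')^{2i}=\frac{(\frac12)_i}{(\frac{D-k}2)_i}.
\]
The Chu--Vandermonde identity then gives
\[
\E P_{2j}(e^Te')=\frac{(\frac12)_j(\frac k2)_j}{(\frac{D-1}2)_j(\frac{D-k}2)_j},
\]
which decreases in $j$. So $\mathcal T$ and its adjoint have squared norm $k/\{(D-1)(D-k)\}$ on centered functions, and
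\begin{equation}\label{eq:onestep}
\var\E\{f(L)\mid e\}\le\frac{k}{(D-1)(D-k)}\var f(L).
\end{equation}

Now reveal a uniform orthonormal basis $e_1,\ldots,e_k$ of $L_0$ one vector at a time. Given $e_1,\ldots,e_i$ with $i<k$, the pair $(L_1,e_{i+1})$ is distributed as $(L,e)$ in dimension $D=\nu+k-i\ge\nu+1$. By \eqref{eq:onestep}, each of the $k$ increments of the martingale $\E\{f(L_1)\mid e_1,\ldots,e_i\}$ has variance at most $k(\nu-k+1)^{-2}\var f(L_1)$. Summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fwer}]
We have $g(F)=g(F^0)$. Put $\hat p=\P\{g(F^*)\ge g(F^0)\mid Z,W\}$.

By rotation invariance, we may take the matrix formed by stacking $Z$ on $W$ to be $\Gamma^TG$. Here $G$ has $\nu+k$ independent $\mathcal N(0,\Sigma)$ rows and $\Gamma$ is an independent uniform orthogonal matrix. Let $L_0$ be the span of the first $k$ columns of $\Gamma$. Let $L_1$ be the column space of the product of its last $\nu$ columns with $U$. Then $(L_0,L_1)$ is as in Lemma \ref{lem:mix} and is independent of $G$.

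With $\Pi_L$ the projection on $L$, define $F_v(L)=(\nu/k)|\Pi_LG_v|^2/(|G_v|^2-|\Pi_LG_v|^2)$. Then $F^0=F(L_0)$ and
\[
F_v^*=\frac\nu k\,\frac{|\Pi_{L_1}G_v|^2}{|G_v|^2-|\Pi_{L_0}G_v|^2-|\Pi_{L_1}G_v|^2}\ \ge\ F_v(L_1).
\]
Condition on $G$, and let $x\ge0$ and $\delta>0$ satisfy $x+\delta<1$. Choose $s$ with
\[
\P\{g(F(L_0))>s\}\le x+\delta\le\P\{g(F(L_0))\ge s\}.
\]
If $g(F(L_0))\le s$, then monotonicity gives $\hat p\ge\P\{g(F(L_1))\ge s\mid L_0\}$. The right side has mean at least $x+\delta$, and variance at most $\lambda^2/4$ by Lemma \ref{lem:mix}. Chebyshev's inequality with $\delta=(\lambda^2/2)^{1/3}$ gives
\begin{equation}\label{eq:phat}
\P(\hat p\le x)\le x+\delta+\frac{\lambda^2}{4\delta^2}=x+\frac32\delta\le x+\Delta .
\end{equation}
The bound is trivial if $x+\delta\ge1$.

Given the data, the count in \eqref{eq:pvalue} is binomial with parameters $B$ and $\hat p$. Let $\psi(x)=\P\{1+\mathrm{Bin}(B,x)\le\alpha(B+1)\}$. This function is nonincreasing, with $\psi(1)=0$ and $\int_0^1\psi\le\alpha$. By \eqref{eq:phat},
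\[
\P(p_g\le\alpha)=\int_0^1\P(\hat p\le x)\{-\psi'(x)\}\,dx\le\alpha+\Delta .
\]

Finally, let $\mathcal H$ be the set of null locations. If a voxel-wise procedure makes a false rejection, then the largest statistic in $\mathcal H$ was significant against simulated maxima over a set containing $\mathcal H$. Hence $p_g\le\alpha$ for $g(y)=\max_{v\in\mathcal H}y_v$. If a cluster inside $\mathcal H$ is rejected, then $p_g\le\alpha$ for $g$ equal to the largest cluster size of the image restricted to $\mathcal H$.
\end{proof}

\subsection{The upper bound}

Fix $c>0$. In the next two lemmas, $Z$ has $k$ rows and $W$ has $r$ rows, all independent $\mathcal N(0,\Sigma)$. We call the event $\{|Z_v|>c|W_v|\text{ for some }v\}$ an \emph{exceedance}, and write $q_r=q_r(c)$ for its probability. It is nonincreasing in $r$ and in $c$.

The first lemma is the main step. It combines the projection argument for Gaussian perimeter, as in \cite{ball}, with the sign argument used to prove the little Grothendieck inequality \cite{rietz}.

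\begin{lemma}\label{lem:key}
Let $h$ be the conditional probability of an exceedance given $W$. For all $V$, $\Sigma$ and $r\ge1$,
\[
\var h\le\frac\pi2\,kc^2q_r .
\]
\end{lemma}

\begin{proof}
We may assume that $\Sigma$ is nonsingular. Indeed, $\var h$ is the covariance of the exceedance indicators for two independent copies of $Z$ and the same $W$. Since $\P(|Z_v|=c|W_v|)=0$, both sides of the inequality are continuous in $\Sigma$.

The function $\Lambda(b)=\P(|Z_v|\le b_v\text{ for all }v)$ is then smooth and Lipschitz on $(0,\infty)^V$. Let $p_v=\partial\Lambda/\partial b_v\ge0$. We claim that, for every unit vector $\theta$,
\begin{equation}\label{eq:cross}
\sum_vp_v|a_v^T\theta|\le[k\{1-\Lambda(b)\}]^{1/2}.
\end{equation}

First let $K\subset\R^k$ be a convex body and $\eta\sim\mathcal N(0,I_k)$. Write $\mathrm{per}(K)$ for the integral of the density of $\eta$ over $\partial K$. A line parallel to a unit vector $e$ meets $K$, if at all, in an interval $[s_1,s_2]$, and
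\[
\varphi(s_1)+\varphi(s_2)=\int_{-\infty}^{s_1}(-s)\varphi(s)\,ds+\int_{s_2}^\infty s\varphi(s)\,ds\le\int_{[s_1,s_2]^c}|s|\varphi(s)\,ds .
\]
Integrate over all such lines. With $N$ the unit normal, the Gaussian surface integral of $|e^TN|$ over $\partial K$ is then at most $\E\{|e^T\eta|\,I(\eta\notin K)\}$. Averaging over uniform $e$ gives
\begin{equation}\label{eq:per}
\mathrm{per}(K)\le\E\{|\eta|\,I(\eta\notin K)\}.
\end{equation}

Now put $y_v=a_v^T\theta$ and write $Z_v=y_v\eta+Z_v'$, where $\eta\sim\mathcal N(0,I_k)$ is independent of $Z'$. Given $Z'$, define
\[
K_s=\{z\in\R^k:\ |y_vz+Z'_v|\le b_v+s|y_v|\text{ for all }v\}.
\]
If a constraint with $y_v=0$ fails, every $K_s$ is empty. Otherwise $K_s=\{\psi\le s\}$, where
\[
\psi(z)=\max_{v:\,y_v\ne0}\big(|z+Z_v'/y_v|-b_v/|y_v|\big)
\]
is convex and $|\nabla\psi|=1$ almost everywhere. Let $\bar y=(|y_v|)_{v\le V}$. The coarea formula, \eqref{eq:per} and the Cauchy--Schwarz inequality give
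\[
\Lambda(b+\delta\bar y)-\Lambda(b)=\E\int_0^\delta\mathrm{per}(K_s)\,ds
\le\delta\,\E\{|\eta|\,I(\eta\notin K_0)\}\le\delta\,[k\{1-\Lambda(b)\}]^{1/2}.
\]
Dividing by $\delta$ and letting $\delta\to0$ proves \eqref{eq:cross}.

Write $W_v=\Xi a_v$, $b_v=c|W_v|$ and $\omega_v=W_v/|W_v|$. Then $h=1-\Lambda(b)$ is Lipschitz in $\Xi$, with
\[
\nabla h=-c\sum_vp_v\,\omega_va_v^T
\]
almost everywhere. Fix $\Xi$ and let $\xi\sim\mathcal N(0,I_r)$. Since $\omega_v=(\pi/2)^{1/2}\E\{\xi\sign(\xi^T\omega_v)\}$,
\[
\nabla h=-c(\pi/2)^{1/2}\,\E\{\xi\,D(\xi)^T\},\qquad D(\xi)=\sum_vp_v\sign(\xi^T\omega_v)\,a_v .
\]
By \eqref{eq:cross}, $|D(\xi)|^2\le kh$ for every $\xi$. The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality gives $|\nabla h|^2\le(\pi/2)c^2kh$ in the Frobenius norm. Now apply (G2).
\end{proof}

The next lemma bounds the effect of one residual image. The conditioning is a variant of Nazarov's argument \cite{nazarov}.

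\begin{lemma}\label{lem:row}
If $r\ge5$ and $c\le1/16$, then
\[
q_{r-1}-q_r\le\big(c^2/2+2cr^{-1/2}\big)q_{r-1}+2e^{-r/128}.
\]
\end{lemma}

\begin{proof}
Let $W^-$ consist of the first $r-1$ rows of $W$, let $w$ be the last row, and put $b_v=c|W_v^-|$. The left side is the probability of the event $\mathcal L$ that there is an exceedance with $W^-$ but none with $W$.

Let $J$ be the smallest index maximizing $|Z_v|-b_v$, and put $\mathcal B_v=\{J=v,\ |Z_v|>b_v\}$. These events are disjoint and have total probability $q_{r-1}$. Fix $v$ and write $Z_v=se$ with $s=|Z_v|$. Write also $Z_u=\Sigma_{uv}Z_v+Z_u'$. Then $s^2\sim\chi_k^2$ is independent of $(e,Z',W)$.

Because $|\Sigma_{uv}|\le1$, each difference $s-|\Sigma_{uv}se+Z_u'|$ is nondecreasing in $s$. Given $(e,Z',W^-)$, the event $\mathcal B_v$ is therefore $\{s>s_0\}$ up to a null set, for some $s_0\in[b_v,\infty]$. On $\mathcal B_v\cap\mathcal L$ we have
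\[
s_0^2<s^2\le b_v^2+c^2w_v^2\le s_0^2+c^2w_v^2 .
\]
Since $\E w_v^2=1$, the conditional probability of $\mathcal L$ given $\mathcal B_v$ and $(e,Z',W^-)$ is at most $c^2$ times the supremum of the $\chi^2_k$ hazard rate on $[b_v^2,\infty)$. For $k\ge2$ that hazard rate is at most $1/2$, which proves the lemma.

For $k=1$, the inequality $\varphi(s)\le(1+s)\{1-\Phi(s)\}$ bounds the supremum by $1/2+1/(2b_v)$. So the part of $\mathcal L$ on which $\min_v|W_v^-|\ge r^{1/2}/4$ has probability at most $(c^2/2+2cr^{-1/2})q_{r-1}$. To bound the remaining part, let $\mu=\E\max_v|Z_v|$.

If $\mu<r^{1/2}/4$, then (G3) gives $\E\min_v|W_v^-|\ge(r-2)^{1/2}-r^{1/2}/4\ge r^{1/2}/2$. By (G1), the remaining part has probability at most $e^{-r/32}$.

If $\mu\ge r^{1/2}/4$, let $u$ maximize $|Z_u|$. This index is independent of $W$, so $|W_u|\sim\chi_r$. On $\mathcal L$ we have $|Z_u|\le|W_u|/16$. By (G1),
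\[
\P(\mathcal L)\le\P\big(\max_v|Z_v|\le r^{1/2}/8\big)+\P\big(\chi_r\ge2r^{1/2}\big)\le e^{-r/128}+e^{-r/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Here $W$ again has $\nu$ rows. Put $c^2=kx/\nu$ and $r=\nu-k\ge\nu/2$. We may assume $r\ge5$, since otherwise $\nu\le8$ and the bound is trivial.

Let $f(W)$ indicate an exceedance when the first $k$ rows of $W$ form the numerator and the other $r$ rows form the denominator. Then $\hat Q(x)$ is the average of $f(\Gamma W)$ over uniform orthogonal $\Gamma$. Hence $\E\hat Q(x)=q_r$, while $Q(x)=q_\nu$.

Let $f^{\rm s}$ be the average of $f$ over permutations of the rows. It has the same rotation average as $f$, so $\var\hat Q(x)\le\var f^{\rm s}$ by Jensen's inequality. Take the orthogonal Hoeffding decomposition $f=\sum_Sf_S$ over sets $S$ of rows \cite{es}. The terms with $S$ disjoint from $\{1,\ldots,k\}$ sum to the function $h$ of Lemma \ref{lem:key}. Put $R=f-h$.

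The $S$-component of $R^{\rm s}$ is an average of permuted copies of $f_{S'}\,I(S'\text{ meets }\{1,\ldots,k\})$, where $S'$ is a uniform set of size $|S|$. The indicator has mean at most $k|S|/\nu$. Apply the Cauchy--Schwarz inequality to each average and sum over $S$. This gives
\[
\E(R^{\rm s})^2\le\frac k\nu\sum_S|S|\,\E f_S^2=\frac k\nu\sum_{i=1}^\nu\E\var(f\mid\text{all rows except }i).
\]
Each term with $i\le k$ is at most $q_r$. For $i>k$, compare $f$ with the exceedance indicator that omits row $i$ from the denominator. This shows that the term is at most $q_{r-1}-q_r$. By Lemma \ref{lem:key},
\[
\var\hat Q(x)\le2\var h+2\E(R^{\rm s})^2\le\pi kc^2q_r+\frac{2k^2}{\nu}q_r+2k(q_{r-1}-q_r).
\]
The squared bias is at most $q_r-q_\nu$, which is a sum of $k$ consecutive differences. For $c\le1/16$, Lemma \ref{lem:row} and $e^{-r/128}\le C/\nu$ therefore give
\begin{equation}\label{eq:mse}
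\E\{\hat Q(x)-Q(x)\}^2\le Ck\{c^2q_{r-1}(c)+k/\nu\}.
\end{equation}
This is at most $Ck^2(1+x)/\nu$. For $c>1/16$ the same bound is trivial, because then $kx/\nu>1/256$.

For the second bound, put $L=k+\log V$. When $c\le1$, the union bound and Markov's inequality give
\[
q_{r-1}(c)\le V\,\E e^{(\chi_k^2-c^2\chi_{r-1}^2)/4}=V2^{k/2}(1+c^2/2)^{-(r-1)/2}\le e^{L-\nu c^2/16}.
\]
Together with $q_{r-1}\le1$, this yields $c^2q_{r-1}(c)\le CL/\nu$. So \eqref{eq:mse} is at most $CkL/\nu$ for $c\le1/16$. For $c>1/16$, the mean squared error is at most $\E\hat Q(x)+Q(x)\le2q_{r-1}(1/16)\le CL/\nu$.
\end{proof}

\subsection{The lower bound}

Set all regression coefficients to zero and consider $\Psi_\tau=I+\tau\mathbf 1\mathbf 1^T$ for $\tau\ge0$. Call $\tau\ge\tau'$ \emph{neighbors} if
\[
\ell=\frac{1+V\tau}{1+V\tau'}\le1+n^{-1/2}.
\]
The Kullback--Leibler divergence between the corresponding laws of $Y$ is $n(\ell-1-\log\ell)/2\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Le Cam's two-point argument then shows that, for any real parameter $\vartheta$ and any estimator $\tilde\vartheta$,
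\begin{equation}\label{eq:lecam}
\max\big\{\E_\tau|\tilde\vartheta-\vartheta(\tau)|,\ \E_{\tau'}|\tilde\vartheta-\vartheta(\tau')|\big\}\ge|\vartheta(\tau)-\vartheta(\tau')|/4 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $Q_\tau$ for the target under $\Psi_\tau$. Let $\delta$ be the supremum of $\|Q_\tau-Q_{\tau'}\|_\infty$ over neighbors. By \eqref{eq:lecam}, the minimax risk is at least $\delta/4$.

Duplicating a location changes neither $Q$ nor the information in the data, so the minimax risk is nondecreasing in $V$. It therefore suffices to treat $V=2$ and the range $L_k\le\log V\le n/40$, for a constant $L_k\ge10^4$ of our choice.

\emph{The case $V=2$.} As $\nu\to\infty$, $(kF_1^0,kF_2^0)$ converges in law to $(|Z_1|^2,|Z_2|^2)$, where $Z$ has unit variances and correlation $\tau/(1+\tau)$. Let $kx$ be the median of $\chi_k^2$. The limit of $Q_\tau(x)$ is $3/4$ at $\tau=0$ and tends to $1/2$ as $\tau\to\infty$. Hence $Q_0(x)-Q_{\tau^*}(x)\ge1/8$ for some $\tau^*$ depending only on $k$ and all large $n$. The values $0$ and $\tau^*$ are joined by $O(n^{1/2})$ steps between neighbors. So $\delta\ge c_kn^{-1/2}$.

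\emph{The case $L_k\le\log V\le n/40$.} Put $L=\log V$, let $M_\tau=\max_v(kF_v^0)^{1/2}$, and let $m_\tau$ be its median. We show that $m_\tau$ travels a distance of order $L^{1/2}$, while the spread of $M_\tau$ stays bounded.

Standardize the columns, so that $Z_v=(\tau^{1/2}\eta+\xi_v)/(1+\tau)^{1/2}$ with independent $\mathcal N(0,I_k)$ vectors $\eta,\xi_1,\ldots,\xi_V$. If $L_k$ and $n$ are large, then for each $\tau$ the following hold together with probability at least $0.99$:
\begin{equation}\label{eq:good}
\tfrac12\le\nu^{-1/2}|W_v|\le2\ \text{ for all }v,\qquad
L^{1/2}\le\max_v|\xi_v|\le2L^{1/2},\qquad
|\eta|\le L^{1/2}/100 .
\end{equation}
For the first condition, use a union bound, the chi-squared tail bound $2e^{-\nu/10}$, and $V\le e^{\nu/20}$. It follows from \eqref{eq:good} that
\[
m_1\ge0.35L^{1/2},\qquad m_{1599}\le0.12L^{1/2},\qquad m_\tau\le4.02L^{1/2}\le\nu^{1/2}\ \text{ for all }\tau .
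\]

The variable $H=\max_v(|Z_v|-m_\tau\nu^{-1/2}|W_v|)$ has median zero and is $2^{1/2}$-Lipschitz in the underlying standard normal matrix. By (G1), $\P(|H|>5)<0.01$. If $|H|\le5$ and \eqref{eq:good} holds, then $|M_\tau-m_\tau|\le10$. Thus $\P(|M_\tau-m_\tau|>10)\le0.02$, and consequently
\begin{equation}\label{eq:median}
\|Q_\tau-Q_{\tau'}\|_\infty\le1/4\quad\text{implies}\quad|m_\tau-m_{\tau'}|\le10 .
\end{equation}

For large $n$, the values $1$ and $1599$ are joined by at most $8n^{1/2}$ steps between neighbors. Their medians differ, so $\delta>0$. If $\delta\le1/4$, group the steps into blocks of length $\lfloor1/(4\delta)\rfloor\ge1/(8\delta)$, allowing a shorter last block. Applying \eqref{eq:median} to each block gives
\[
L^{1/2}/5\le m_1-m_{1599}\le10\,(1+64\delta n^{1/2}).
\]
Since $L\ge10^4$, we conclude that $\delta\ge\min\{1/4,\ (L/n)^{1/2}/6400\}$.
\end{proof}

\subsection{Spatial statistics}

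The next proof uses the signs of the terms in (G2), as in Pitt's theorem on association \cite{pitt}.

\begin{proof}[Proof of Theorem \ref{thm:cluster}]
Unbiasedness follows from rotation invariance. For the variance, replace the indicator of $O$ by $\phi(y)=\P(y-\delta\xi\in O)$, where $\xi$ has a smooth density supported in $[0,1]^V$. The function $\phi$ is smooth and nondecreasing, has bounded gradient, and satisfies $\partial_v\phi(y)=0$ when $|y_v|>b+\delta$. Because $O$ is open and increasing, $\phi$ converges pointwise to its indicator as $\delta\to0$.

For a unit vector $u\in\R^\nu$, put $s_v=|W_v-(u^TW_v)u|$ and $t_v(u)=(\nu-1)^{1/2}u^TW_v/s_v$. Let $f_u(W)=\phi(t(u))$ and $\bar f=\int f_u\,du$, where $du$ is the uniform probability measure. The variance $\sigma^2$ of $f_u$ does not depend on $u$.

The gradient of $f_u$ with respect to the column $W_v$ is $\mu_v(u)\,u+\rho_v(u)$, where
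\[
\mu_v(u)=\frac{(\nu-1)^{1/2}}{s_v}\,\partial_v\phi(t(u))\ge0,\qquad
\rho_v(u)\perp u,\qquad
|\rho_v(u)|=\frac{|t_v(u)|}{(\nu-1)^{1/2}}\,\mu_v(u).
\]
In particular $|\rho_v(u)|\le c\mu_v(u)$ with $c=(b+\delta)/(\nu-1)^{1/2}$. Since $\nu\ge4$, we have $\E s_v^{-2}<\infty$, and the singular sets $\{s_v=0\}$ have codimension at least three. So (G2) applies to $f_u$ and to $\bar f$.

Let $W^s=sW+(1-s^2)^{1/2}W'$, with $W'$ an independent copy. For a family $\zeta=(\zeta_v)_{v\le V}$ of square integrable scalar or vector functions of $W$, define
\[
\|\zeta\|_*^2=\int_0^1\sum_{v,w}\Sigma_{vw}\,\E\{\zeta_v(W)^T\zeta_w(W^s)\}\,ds .
\]
This is a Hilbert seminorm, because $\Sigma$ and the Ornstein--Uhlenbeck operators are positive semidefinite. By (G2), the standard deviation of a function equals the seminorm of its gradient. Since $\rho_v(u)\perp u$,
\[
\sigma^2=\|\mu(u)\|_*^2+\|\rho(u)\|_*^2,\qquad\text{so}\qquad\|\mu(u)\|_*\le\sigma .
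\]
Every $\Sigma_{vw}$ is nonnegative, so a term by term comparison gives $\|\rho(u)\|_*\le c\|\mu(u)\|_*\le c\sigma$.

The functions $\nu^{1/2}u_i$ are orthonormal on the sphere. Bessel's inequality therefore gives
\[
\Big\|\int\mu(u)\,u\,du\Big\|_*^2=\sum_{i=1}^\nu\Big\|\int\mu(u)\,u_i\,du\Big\|_*^2\le\frac1\nu\int\|\mu(u)\|_*^2\,du\le\frac{\sigma^2}\nu .
\]
By the triangle inequality,
\[
\sd(\bar f)\le\sigma(\nu^{-1/2}+c)\le\sigma\,\frac{1+b+\delta}{(\nu-1)^{1/2}} .
\]
As $\delta\to0$, bounded convergence gives $\sd(\bar f)\to\sd(\hat q)$ and $\sigma^2\to q(1-q)$. For cluster extent, let $b$ decrease to $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For part 1, use $\Psi_\tau$ on the first two locations and let the others be duplicates. As $\nu\to\infty$, the limit of $q$ is $\{1-\Phi(t)\}^2$ at $\tau=0$, and it tends to $1-\Phi(t)$ as $\tau\to\infty$. The argument for $V=2$ in the proof of Theorem \ref{thm:lower} now applies.

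For part 2, let $V$ be even and $r=\nu-1$. Use the covariance $I+\tau dd^T$, where half of the entries of $d$ equal $1$ and half equal $-1$. Changing the signs of columns does not affect \eqref{eq:lecam}. Without standardizing, the numerator and residual vector at $v$ are
\[
d_v\tau^{1/2}\eta+\xi_v\in\R\qquad\text{and}\qquad d_v\tau^{1/2}\eta'+\xi_v'\in\R^r,
\]
where $\eta,\eta',\xi_v,\xi_v'$ are independent and standard normal. For a unit vector $e$ and $y\ge0$, define
\[
G(x,y)=\P\big(x+\xi_1>tr^{-1/2}|ye+\xi_1'|\big).
\]
This function is strictly increasing in $x$ and strictly decreasing in $y$.

Let $\pi_+$ and $\pi_-$ be the proportions of locations with $t_v^0>t$ in the two halves. Consider the event
\[
\pi_+>G(x,r^{1/2})\ \text{ and }\ \pi_->G(-x,r^{1/2})\quad\text{for some }x\in\R .
\]
It is increasing and depends only on the set of locations above $t$.

Put $x_0=\tau^{1/2}\eta$ and $y_0=\tau^{1/2}|\eta'|$. As $V\to\infty$, the law of large numbers gives $\pi_\pm\to G(\pm x_0,y_0)$ almost surely. If $y_0<r^{1/2}$, the event eventually holds with $x=x_0$. If $y_0>r^{1/2}$, it eventually fails, because it would require both $x<x_0$ and $-x<-x_0$. Hence $q\to\P(\tau\chi_r^2<r)$.

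The values $\tau=1$ and $\tau=1+n^{-1/2}$ are neighbors for every $V$. By the central limit theorem, their limiting probabilities differ by
\[
\Phi\big[\{r/(2n)\}^{1/2}\big]-\tfrac12+o(1)\ \ge\ \Phi(\tfrac12)-\tfrac12+o(1),
\]
which exceeds $1/6$ for large $n$. Take $V$ large and apply \eqref{eq:lecam}.
\end{proof}

\end{document}
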